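# Exact conditions on the ordering cone for the continuity of approximate solutions to set-valued equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the ordering cones $\mathcal C$ for which the approximate solutions of Danh (2025), defined through the positive part $\mathbb B_+$ of the unit ball, are stable. Consider solvable cone-convex problems with a Banach image space, continuous compact convex constraints, and cone-continuous objectives with cone-sequentially compact values. If $\mathcal C$ is generating, every solution map is Hausdorff continuous. If $\mathcal C$ is not generating but the gauge of $\mathcal C-\mathbb B_+$ is lower semicontinuous, Hausdorff continuity holds off a meagre set of parameters, and can fail on any meagre subset of $[0,1]$. For every other cone, some solution map is discontinuous at all parameters and all tolerances in $]0,1]$. Such cones exist exactly in nonreflexive spaces. For generating cones, we also characterize the points of Hausdorff continuity without convexity and without compactness of the objective values. These results correct and extend Danh's continuity theorem.

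**Keywords** Approximate solution · Equilibrium problems · Generating cone · Semicontinuity · Set optimization problems

**Mathematics Subject Classification** 49K40 · 90C31 · 46B40

## 1 Introduction

Set-valued equilibrium problems provide a common model for vector optimization, set optimization and variational inclusions. Their data and solutions are usually known only approximately, so one needs to know how approximate solution sets respond to perturbations. The question is delicate in spaces such as $\ell^r$ and $L^r[0,1]$, $1\le r<\infty$, whose natural cones have empty interior.

Continuity of approximate solution maps was obtained under concavity assumptions by Anh et al. (2020), and under relaxed concavity for solid cones by Anh et al. (2021). Anh et al. (2024) used the oriented distance function to treat nonsolid cones in reflexive spaces; see Danh (2025, Remark 4). Durea and Florea (2024) introduced sequential compactness with respect to a cone, which Han (2026) applied to the stability of set optimization problems with solid cones.

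The closest work is Danh (2025). There, approximate solutions are defined through $\mathbb B_+=\mathbb B\cap\mathcal C$. The main result, Theorem 3, asserts their continuity for every pointed closed convex cone, assuming continuous compact constraints, cone-continuity, cone-sequentially compact values and a quasiconvexity condition. Its proof uses that $\mathcal C-\operatorname{int}\mathbb B_+$ is a nonempty open set and that $\mathcal C-\mathbb B_+$ is closed. The first property holds only for solid cones, and the second can fail even for them. Examples 2 and 3 below show that the conclusion can fail too.

Our aim is to find the exact range of this theorem and to weaken its hypotheses. For the cone-convex problems satisfying those hypotheses, we prove that continuity always holds if and only if $\mathcal C$ is non-flat and $\mathcal C-\mathbb B_+$ is closed (Theorem 4). This covers the positive cone of every normed lattice. For Banach image spaces, we also determine how much continuity remains for all other cones (Theorems 5 and 6). For non-flat cones and Hausdorff continuity, compactness of the objective values can be dropped, and convexity can be replaced by a necessary and sufficient condition. At each parameter, this condition holds for all but countably many tolerances (Theorem 3).

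Section 2 sets up a scalarization. Section 3 proves the continuity results, and Sect. 4 classifies the cones. Section 5 deals with set optimization.

## 2 Preliminaries

Let $\mathbb X,\mathbb Y,\mathbb W$ be real normed spaces, with closed unit balls denoted by $\mathbb B$. A *cone* always means a nontrivial pointed closed convex cone. Fix a cone $\mathcal C\subset\mathbb Y$, and put $\mathbb B_+=\mathbb B\cap\mathcal C$ and $\mathbb R_{++}=\,]0,\infty[$.

Let $\Omega\subset\mathbb X$ and $\Lambda\subset\mathbb W$ be nonempty, and let $K:\Lambda\rightrightarrows\Omega$ and $F:\Omega\times\Omega\times\Lambda\rightrightarrows\mathbb Y$ have nonempty values. The problem is

(SEP): find $x\in K(\lambda)$ such that $F(x,y,\lambda)\cap\mathcal C\ne\emptyset$ for all $y\in K(\lambda)$.

**Definition 1** (See Danh 2025, Definition 1) For $\varepsilon\ge0$ and $\lambda\in\Lambda$,
$$\mathrm{Sol}(\varepsilon,\lambda):=\{x\in K(\lambda)\mid 0\in F(x,y,\lambda)+\varepsilon\mathbb B_+-\mathcal C\quad\forall y\in K(\lambda)\}.$$

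We study this map on $\mathbb R_{++}\times\Lambda$.

**Definition 2** (See Göpfert et al. 2003) Let $G$ be a set-valued map into a normed space, and let $D$ be a cone or $\{0\}$. At a point $w_0$, the map $G$ is

(a) *$D$-usc* if, for each open $N\supset G(w_0)$, one has $G(w)\subset N+D$ for $w$ near $w_0$;

(b) *$D$-lsc* if, for each open $N$ meeting $G(w_0)$, the set $G(w)$ meets $N-D$ for $w$ near $w_0$;

(c) *Hausdorff $D$-usc* if, for each $\eta>0$, one has $G(w)\subset G(w_0)+\eta\mathbb B+D$ for $w$ near $w_0$.

We omit $D$ when $D=\{0\}$. The map is *continuous* if it is usc and lsc. It is *Hausdorff continuous* if it is Hausdorff usc and, for each $\eta>0$, $G(w_0)\subset G(w)+\eta\mathbb B$ for $w$ near $w_0$.

Clearly (a) implies (c). If $G(w_0)$ is relatively compact, a finite net shows that $G$ is Hausdorff continuous at $w_0$ if and only if it is lsc and Hausdorff usc there. Continuity and compactness assumptions on $F$ refer to $K(\Lambda)\times K(\Lambda)\times\Lambda$.

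**Definition 3** Let $D=\pm\mathcal C$. A set $M\subset\mathbb Y$ is *$D$-sequentially compact* if for each $\{z_n\}\subset M$ there are $d_n\in D$ such that a subsequence of $\{z_n-d_n\}$ converges in $M$ (Durea and Florea 2024). A map $G$ on a convex set is *$D$-convex* if
$$(1-t)G(x_1)+tG(x_2)\subset G(x_t)+D$$
for all $x_1,x_2$ and $t\in\,]0,1[$, where $x_t:=(1-t)x_1+tx_2$.

Our conditions on the cone are expressed through
$$T:=\mathcal C-\mathbb B_+,\qquad p(z):=\inf\{\|b\|\mid b\in\mathcal C,\ z+b\in\mathcal C\}\in[0,\infty].$$
The function $p$ is the gauge of $T$. It plays the role of the Gerstewitz function, and functions of this type are known as half-norms (see, e.g., Zhang and van Gaans 2020). The cone is *generating* if $\mathcal C-\mathcal C=\mathbb Y$, and *non-flat* if $\kappa:=\sup_{\mathbb B}p<\infty$.

**Lemma 1**

(a) *The function $p$ is sublinear and is finite exactly on $\mathcal C-\mathcal C$. For $c\in\mathcal C$ and $\varepsilon>0$,*
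$$p(z+c)\le p(z),\qquad \{p<\varepsilon\}\subset\varepsilon T\subset\{p\le\varepsilon\}.$$

(b) *If $T$ is closed, then $\varepsilon T=\{p\le\varepsilon\}$ for $\varepsilon>0$, and $p$ is lower semicontinuous. If $\mathbb B_+$ is weakly compact, then $T$ is closed.*

(c) *If $\mathcal C$ is non-flat, then $p$ is $\kappa$-Lipschitz. Solid cones are non-flat. In a Banach space, a cone is non-flat if and only if it is generating.*

*Proof* Part (a) follows from the definitions, since $\mathcal C$ is a convex cone and $\varepsilon T=\mathcal C-\varepsilon\mathbb B_+$.

For (b), if $p(z)\le\varepsilon$, then $tz\in\varepsilon T$ for $0<t<1$, and we let $t\to1$. The last assertion holds because the sum of a weakly closed set and a weakly compact set is weakly closed.

For (c), sublinearity gives the Lipschitz bound. If $e+\mathbb B\subset\mathcal C$, then $\kappa\le\|e\|$. Non-flat cones are generating by (a). Conversely, for a closed generating cone in a Banach space, the Krein–Šmulian theorem gives $M$ such that every $z$ equals $c-b$ with $b,c\in\mathcal C$ and $\|b\|,\|c\|\le M\|z\|$ (Aliprantis and Tourky 2007, Theorem 2.37). □

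**Remark 1** In a normed lattice, $p(z)=\|z^-\|$ and $T=\{z\mid\|z^-\|\le1\}$. Hence the positive cone is non-flat and $T$ is closed.

For $x,y\in K(\lambda)$, define
$$\varphi(x,y,\lambda):=\inf_{z\in F(x,y,\lambda)}p(z),\qquad g(x,\lambda):=\sup_{y\in K(\lambda)}\varphi(x,y,\lambda),$$
and put
$$S(\varepsilon,\lambda):=\{x\in K(\lambda)\mid g(x,\lambda)<\varepsilon\},\qquad A(\varepsilon,\lambda):=\{x\in K(\lambda)\mid g(x,\lambda)\le\varepsilon\}.$$
By Lemma 1(a), for $\varepsilon>0$,
$$S(\varepsilon,\lambda)\subset\mathrm{Sol}(\varepsilon,\lambda)\subset A(\varepsilon,\lambda).\tag{1}$$

**Definition 4** A tolerance $\varepsilon>0$ is *critical* for $\lambda$ if $A(\varepsilon,\lambda)\not\subset\operatorname{cl}S(\varepsilon,\lambda)$. Equivalently, $g(\cdot,\lambda)$ has a local minimizer on $K(\lambda)$ with value $\varepsilon$.

The link between local minima and semicontinuity of sublevel sets goes back to Zang and Avriel (1975). Part (a) of the next lemma is classical; compare Daniilidis and Pang (2011).

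Danh (2025) calls $G$ *$(\mathcal C,\mathbb R_{++})$-quasiconvex* if, for $r_1,r_2>0$ and $t\in\,]0,1[$, the conditions
$$0\in G(x_1)+r_1\mathbb B_+-\mathcal C,\qquad 0\in G(x_2)+r_2\operatorname{int}\mathbb B_+-\mathcal C\tag{2}$$
imply $0\in G(x_t)+r_t\operatorname{int}\mathbb B_+-\mathcal C$, where $r_t:=(1-t)r_1+tr_2$.

**Lemma 2** *Let $K(\lambda)$ be compact.*

(a) *At most countably many tolerances are critical for $\lambda$.*

(b) *None is critical if $K(\lambda)$ and $g(\cdot,\lambda)$ are convex and $\mathrm{Sol}(\varepsilon,\lambda)\neq\emptyset$ for all $\varepsilon>0$.*

(c) *Let $K(\lambda)$ be convex. Then $g(\cdot,\lambda)$ is convex if all the maps $F(\cdot,y,\lambda)$, $y\in K(\lambda)$, are $(-\mathcal C)$-convex on $K(\lambda)$. The same holds if $\mathcal C$ is solid and these maps are $(\mathcal C,\mathbb R_{++})$-quasiconvex.*

*Proof* (a) Every critical tolerance is the infimum of $g(\cdot,\lambda)$ over some member of a fixed countable base of $K(\lambda)$.

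(b) Take $\bar x\in\mathrm{Sol}(\varepsilon/2,\lambda)$. For $x\in A(\varepsilon,\lambda)$ and $0<t<1$, the point $(1-t)x+t\bar x$ lies in $S(\varepsilon,\lambda)$. Let $t\to0$.

(c) It suffices to prove that $\varphi(\cdot,y,\lambda)$ is convex. Put $G=F(\cdot,y,\lambda)$. In the first case, for $z_i\in G(x_i)$, the set $G(x_t)$ contains $(1-t)z_1+tz_2+c$ for some $c\in\mathcal C$, and Lemma 1(a) applies.

In the second case, let $r_i>\varphi(x_i,y,\lambda)$. There are $z_i\in G(x_i)$ and $b_i\in\mathcal C$ with $\|b_i\|<r_i$ and $z_i+b_i\in\mathcal C$. Adding a small element of $\operatorname{int}\mathcal C$ to $b_2$, we may assume $b_2\in r_2\operatorname{int}\mathbb B_+$. Then (2) holds, so $\varphi(x_t,y,\lambda)\le r_t$. □

**Lemma 3** *Let $K$ be continuous with compact values, and consider $g$ on $\{(x,\lambda)\mid x\in K(\lambda)\}$.*

(a) *If $\mathcal C$ is non-flat and $F$ is $(-\mathcal C)$-lsc, then $g$ is upper semicontinuous.*

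(b) *If $p$ is lower semicontinuous and $F$ is $(-\mathcal C)$-usc, or if $\mathcal C$ is non-flat and $F$ is Hausdorff $(-\mathcal C)$-usc, then $g$ is lower semicontinuous.*

*Proof* Write $w=(x,y,\lambda)$, and let $(x_n,\lambda_n)\to(x_0,\lambda_0)$ in the domain of $g$.

(a) If $\varphi(w_0)<r$, the open set $N=\{p<r\}$ meets $F(w_0)$, and $N+\mathcal C=N$. So $\varphi<r$ near $w_0$, and $\varphi$ is upper semicontinuous. Now suppose $g(x_n,\lambda_n)>r$ for all $n$, and choose $y_n\in K(\lambda_n)$ with $\varphi(x_n,y_n,\lambda_n)>r$. A subsequence of $\{y_n\}$ converges in $K(\lambda_0)$, whence $g(x_0,\lambda_0)\ge r$.

(b) In the first case, if $r<\varphi(w_0)$, the open set $N=\{p>r\}$ contains $F(w_0)$, and $N-\mathcal C=N$. So $\varphi\ge r$ near $w_0$. In the second case, $F(w)\subset F(w_0)+\eta\mathbb B-\mathcal C$ gives $\varphi(w_0)\le\varphi(w)+\kappa\eta$. Thus $\varphi$ is lower semicontinuous in both cases. Given $y_0\in K(\lambda_0)$, choose $y_n\in K(\lambda_n)$ tending to $y_0$. Then
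$$\varphi(x_0,y_0,\lambda_0)\le\liminf\varphi(x_n,y_n,\lambda_n)\le\liminf g(x_n,\lambda_n),$$
and we take the supremum over $y_0$. □

A set is *residual* if its complement is meagre. We use the theorem of Fort (1951): an usc map with nonempty compact values in a metric space is lsc at all points of a residual set. This is a standard route to generic stability; see Deepan et al. (2026) for a recent instance.

**Lemma 4** *Let $K$ be continuous with compact values.*

(a) *If $g$ is upper semicontinuous, then $S$ is lsc.*

(b) *If $g$ is lower semicontinuous, then $A$ is usc with compact values, and $S$ is lsc at every point of $\mathbb R_{++}\times\Lambda_0$ for some residual $\Lambda_0\subset\Lambda$.*

*Proof* Let $(\varepsilon_n,\lambda_n)\to(\varepsilon_0,\lambda_0)$.

(a) For $x\in S(\varepsilon_0,\lambda_0)$, choose $x_n\in K(\lambda_n)$ tending to $x$. Then $g(x_n,\lambda_n)<\varepsilon_n$ for large $n$.

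(b) Any sequence $x_n\in A(\varepsilon_n,\lambda_n)$ has a subsequence converging in $K(\lambda_0)$, and the limit lies in $A(\varepsilon_0,\lambda_0)$. This proves the first assertion.

By Fort's theorem, there is a residual set $\Lambda_0$ at whose points $A(q,\cdot)$ is lsc for all rational $q>0$. (To allow empty values, adjoin an isolated point to $\mathbb X$ and to every value.) Let $\lambda_0\in\Lambda_0$, and let an open set $U$ meet $S(\varepsilon_0,\lambda_0)$. Then $U$ meets $A(q,\lambda_0)$ for some rational $q\in\,]0,\varepsilon_0[$. Hence it meets $A(q,\lambda)\subset S(\varepsilon,\lambda)$ for $\varepsilon>q$ and $\lambda$ near $\lambda_0$. □

## 3 Semicontinuity of approximate solution maps to set-valued equilibrium problems

We treat lower semicontinuity first. The passage from strict solutions to their closure follows the proof of Danh (2025, Theorem 1).

**Theorem 1** *Assume that*

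(i) *$K$ is continuous with compact values;*

(ii) *$\mathcal C$ is non-flat and $F$ is $(-\mathcal C)$-lsc.*

*Then $\mathrm{Sol}$ is lsc at $(\varepsilon_0,\lambda_0)\in\mathbb R_{++}\times\Lambda$ if and only if $\mathrm{Sol}(\varepsilon_0,\lambda_0)\subset\operatorname{cl}S(\varepsilon_0,\lambda_0)$. This inclusion holds whenever $\varepsilon_0$ is not critical for $\lambda_0$.*

*Proof* By Lemmas 3(a) and 4(a), $S$ is lsc at $(\varepsilon_0,\lambda_0)$. If the inclusion holds, an open set meeting $\mathrm{Sol}(\varepsilon_0,\lambda_0)$ meets $S(\varepsilon_0,\lambda_0)$. It therefore meets $S(\varepsilon,\lambda)\subset\mathrm{Sol}(\varepsilon,\lambda)$ at all nearby points.

The converse holds because $\mathrm{Sol}(\varepsilon,\lambda_0)\subset S(\varepsilon_0,\lambda_0)$ for $\varepsilon<\varepsilon_0$. The last assertion follows from (1). □

**Theorem 2** *Assume that*

(i) *$K$ is continuous with compact values;*

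(ii) *either $p$ is lower semicontinuous and $F$ is $(-\mathcal C)$-usc, or $\mathcal C$ is non-flat and $F$ is Hausdorff $(-\mathcal C)$-usc.*

*Then $\mathrm{Sol}$ is Hausdorff usc at $(\varepsilon_0,\lambda_0)$ whenever $\varepsilon_0>0$ is not critical for $\lambda_0$. If, in addition,*

(iii) *$T$ is closed and $F$ has $(-\mathcal C)$-sequentially compact values,*

*then $\mathrm{Sol}=A$, and this map is usc on all of $\mathbb R_{++}\times\Lambda$.*

*Proof* By Lemmas 3(b) and 4(b), $A$ is usc. If $\varepsilon_0$ is not critical and $\eta>0$, the open set $\mathrm{Sol}(\varepsilon_0,\lambda_0)+\eta\operatorname{int}\mathbb B$ contains $A(\varepsilon_0,\lambda_0)$. Hence it contains $A(\varepsilon,\lambda)\supset\mathrm{Sol}(\varepsilon,\lambda)$ at all nearby points.

Assume (iii), and let $x\in A(\varepsilon,\lambda)$ and $y\in K(\lambda)$. Choose $z_n\in F(x,y,\lambda)$ with $p(z_n)\le\varepsilon+1/n$. Along a subsequence, $z_n+c_n\to z\in F(x,y,\lambda)$ for some $c_n\in\mathcal C$. Lemma 1 gives $p(z)\le\varepsilon$ and then $z\in\varepsilon T$. Thus $x\in\mathrm{Sol}(\varepsilon,\lambda)$. □

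The two results lead to an exact criterion for continuity.

**Theorem 3** *Assume* (i) *and* (ii) *of Theorem 2. There is a residual set $\Lambda_0\subset\Lambda$ such that, for all $\lambda_0\in\Lambda_0$ and $\varepsilon_0>0$,*
$$\mathrm{Sol}\text{ is Hausdorff continuous at }(\varepsilon_0,\lambda_0)\iff\varepsilon_0\text{ is not critical for }\lambda_0.\tag{3}$$
*For each such $\lambda_0$, at most countably many tolerances are thus excluded. Moreover:*

(a) *If $\mathcal C$ is non-flat and $F$ is $(-\mathcal C)$-lsc, one can take $\Lambda_0=\Lambda$.*

(b) *Under* (iii) *of Theorem 2, equivalence (3) also holds with continuity in place of Hausdorff continuity.*

*Proof* Lemmas 3 and 4 give a residual $\Lambda_0$ such that $S$ is lsc at every point of $\mathbb R_{++}\times\Lambda_0$, with $\Lambda_0=\Lambda$ in case (a). Let $\lambda_0\in\Lambda_0$.

If $\varepsilon_0$ is not critical, $\mathrm{Sol}$ is lsc at $(\varepsilon_0,\lambda_0)$ by the proof of Theorem 1, and Hausdorff usc there by Theorem 2. Its values are relatively compact, so it is Hausdorff continuous there.

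If $\varepsilon_0$ is critical, choose $x\in A(\varepsilon_0,\lambda_0)$ and $\eta>0$ with $x\notin S(\varepsilon_0,\lambda_0)+\eta\mathbb B$. Hausdorff continuity and (1) would give, for small $h>0$,
$$x\in\mathrm{Sol}(\varepsilon_0+h,\lambda_0)\subset\mathrm{Sol}(\varepsilon_0-h,\lambda_0)+\eta\mathbb B\subset S(\varepsilon_0,\lambda_0)+\eta\mathbb B,$$
a contradiction. Countability is Lemma 2(a). In case (b), $\mathrm{Sol}=A$ has compact values, so the two notions of continuity agree. □

**Remark 2** (a) The proof gives (3) on all of $\Lambda$ whenever $K$ is continuous with compact values and $g$ is continuous.

(b) For solid cones, the hypotheses of Danh (2025, Theorem 3), including the standing solvability assumption, exclude critical tolerances by Lemma 2. Theorem 3 then gives Hausdorff continuity everywhere, even if the compactness assumption on the values of $F$ is deleted. It gives Danh's conclusion when $T$ is closed. The upper semicontinuity in Theorem 2 is Danh's Theorem 2 with this closedness made explicit.

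The next example has a nonsolid cone and lacks both convexity and cone-sequential compactness.

**Example 1** Let $\mathbb Y=\ell^2$ with its usual cone, and let $e\in\mathcal C$ have norm one. Take $\Lambda=\,]0,1[$, $K\equiv[0,4]$, $a(x)=\min\{x,1+|x-3|\}$ and
$$F(x,y,\lambda)=(a(y)-a(x))e+\lambda\operatorname{int}\mathbb B.$$
The map $F$ is Hausdorff continuous. The sequence $(1-1/n)\lambda e$ shows that $\lambda\operatorname{int}\mathbb B$ is not $(-\mathcal C)$-sequentially compact. By Remark 1, $g(x,\lambda)=\max\{a(x)-\lambda,0\}$, so the only critical tolerance is $1-\lambda$. Hence $\mathrm{Sol}$ is Hausdorff continuous exactly where $\varepsilon+\lambda\ne1$.

## 4 Characterization of the ordering cones

We now fix $(\mathbb Y,\mathcal C)$ and let all other data vary.

**Definition 5** Problem (SEP) is *regular* if

(i) $K$ is continuous with compact convex values;

(ii) $F$ is $(-\mathcal C)$-usc and $(-\mathcal C)$-lsc, with $(-\mathcal C)$-sequentially compact values;

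(iii) $F(\cdot,y,\lambda)$ is $(-\mathcal C)$-convex on $K(\lambda)$ for all $\lambda$ and $y\in K(\lambda)$;

(iv) $\mathrm{Sol}(0,\lambda)\neq\emptyset$ for all $\lambda$.

Regular problems satisfy the hypotheses of Danh (2025, Theorem 3), by Lemma 5 of that paper. By our Lemma 2, they have no critical tolerances.

Most of our counterexamples come from one family. Let $V:[0,1]\rightrightarrows\mathbb Y$ be Hausdorff continuous with nonempty compact convex values. Define $(P_V)$ by
$$\Lambda=[0,1],\qquad K\equiv[0,1],\qquad F(x,y,\lambda)=xV(\lambda)-y\operatorname{conv}(\{0\}\cup V(\lambda)).$$
The map $F$ is Hausdorff continuous with compact values, has convex graph in $x$, and satisfies $0\in F(0,y,\lambda)$. So $(P_V)$ is regular. It also satisfies $0\in F(x,x,\lambda)$. Since $F(x,0,\lambda)\subset F(x,y,\lambda)$,
$$\mathrm{Sol}(\varepsilon,\lambda)=\{x\in[0,1]\mid xV(\lambda)\cap\varepsilon T\ne\emptyset\}.\tag{4}$$

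If $z_n\to z$, the *path through* $\{z_n\}$ is the continuous map $v:[0,1]\to\mathbb Y$ with $v(0)=z$ and $v(1/n)=z_n$ that is affine on each interval $[1/(n+1),1/n]$.

**Theorem 4** *Let $\mathbb Y$ be a normed space. On $\mathbb R_{++}\times\Lambda$, the solution maps of all regular problems are*

(a) *lsc if and only if they are all Hausdorff continuous, if and only if $\mathcal C$ is non-flat;*

(b) *Hausdorff usc if and only if $p$ is lower semicontinuous;*

(c) *usc if and only if $T$ is closed.*

*In particular, they are all continuous if and only if $\mathcal C$ is non-flat and $T$ is closed.*

*Proof* The conditions are sufficient by Lemma 1 and Theorems 2 and 3. For necessity, we apply (4) with $V=\{v\}$, where $v$ is the path through a suitable sequence.

(a) If $\kappa=\infty$, there are $z_n\to0$ with $p(z_n)\ge n$. Then $\mathrm{Sol}(\varepsilon,0)=[0,1]$ and $\mathrm{Sol}(\varepsilon,1/n)\subset[0,\varepsilon/n]$. So $\mathrm{Sol}$ is not lsc at $(\varepsilon,0)$.

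(b) If $p$ is not lower semicontinuous, homogeneity gives
$$z_n\to z,\qquad p(z_n)<1<p(z).\tag{5}$$
Then $1\in\mathrm{Sol}(1,1/n)$, while $\mathrm{Sol}(1,0)\subset[0,1/p(z)]$, with $1/\infty=0$.

(c) If $z_n\in T$ and $z_n\to z\notin T$, then $1\in\mathrm{Sol}(1,1/n)$, while $\mathrm{Sol}(1,0)$ lies in the open set $]-\infty,1[$. □

**Example 2** Let $\mathbb Y=\mathbb R^2$, $\mathcal C=[0,\infty[\,\times\{0\}$ and $V(\lambda)=\{(0,\lambda)\}$. Then $\mathrm{Sol}(\varepsilon,0)=[0,1]$, and $\mathrm{Sol}(\varepsilon,\lambda)=\{0\}$ for $\lambda>0$. Thus Theorems 1 and 3 of Danh (2025) fail for this cone, also if $\operatorname{int}\mathbb B_+$ is read as a relative interior.

**Example 3** Let $\mathbb Y$ be the space of convergent sequences $(z_k)_{k\ge0}$ with its usual solid cone and unit vectors $e_k$. Use the norm
$$\|z\|=\sup_k|z_k|+\sum_{j\ge1}2^{-j}|z_{2j}-z_{2j+1}-z_0|,$$
which is equivalent to the supremum norm. Every $b\in e_0+\mathcal C$ has $\|b\|>1$, because $b_{2j}-b_{2j+1}\to0$. However, $\|e_0+e_2+\dots+e_{2n}\|=1+2^{-n}$. Hence $-e_0\in\operatorname{cl}T\setminus T$. By Theorem 4(c), Theorems 2 and 3 of Danh (2025) can fail even for a solid cone.

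The main result of this section describes how large the set of discontinuities can be.

**Theorem 5** *Let $\mathbb Y$ be a Banach space. Exactly one of the following cases occurs.*

(a) *$\mathcal C$ is generating. Then, for every regular problem, $\mathrm{Sol}$ is Hausdorff continuous on $\mathbb R_{++}\times\Lambda$.*

(b) *$\mathcal C$ is not generating and $p$ is lower semicontinuous. Then, for every regular problem, there is a meagre $E\subset\Lambda$ such that $\mathrm{Sol}$ is Hausdorff continuous at every point of $\mathbb R_{++}\times(\Lambda\setminus E)$. Conversely, for each meagre $E\subset[0,1]$, there is a regular problem with $\Lambda=[0,1]$ for which $\mathrm{Sol}$ is lsc at no point of $\mathbb R_{++}\times E$.*

(c) *$p$ is not lower semicontinuous. Then there is a regular problem with $\Lambda=[0,1]$ such that, for all $\varepsilon\in\,]0,1]$, $\mathrm{Sol}$ is not lsc at $(\varepsilon,\lambda)$ for rational $\lambda$, and not Hausdorff usc at $(\varepsilon,\lambda)$ for irrational $\lambda$.*

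*Proof* By Lemma 1(c), the cases are exclusive and exhaustive. The continuity assertions follow from Theorem 3. Two constructions remain.

⋄ *The problem in* (b). Fix $u\notin\mathcal C-\mathcal C$, and cover $E$ by nonempty closed nowhere dense sets $E_n\subset[0,1]$. Put
$$K\equiv\{x\in\ell^2\mid 0\le x_n\le2^{-n}\ \ \forall n\},\qquad \sigma(x,\lambda)=\sum_nx_n\,d(\lambda,E_n),$$
$$F(x,y,\lambda)=\big(\sigma(x,\lambda)-[0,\sigma(y,\lambda)]\big)u.$$
The function $\sigma$ is continuous on $K\times[0,1]$ and affine in $x$, and $x=0$ is an exact solution. So the problem is regular. Taking $y=0$ shows that an $\varepsilon$-solution must satisfy $\sigma(x,\lambda)=0$, and this condition is also sufficient. Hence
$$\mathrm{Sol}(\varepsilon,\lambda)=\{x\in K\mid x_n=0\text{ whenever }\lambda\notin E_n\}.$$
The open set $\{x\mid x_n>0\}$ meets $\mathrm{Sol}(\varepsilon,\lambda)$ exactly when $\lambda\in E_n$. Since $E_n$ has empty interior, lower semicontinuity fails on $\mathbb R_{++}\times E_n$.

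⋄ *A linear minorant of $p$ in case* (c). Take $z_k\to z$ as in (5). There is a linear functional $\psi$ on $\mathbb Y$, necessarily discontinuous, with
$$\psi\le p,\qquad\psi(z)>1.$$
Indeed, if $z\in\mathcal C-\mathcal C$, apply the Hahn–Banach theorem on this subspace and extend linearly. Otherwise, take $\psi=0$ on $\mathcal C-\mathcal C$ and $\psi(z)=2$.

For $c\in\mathcal C$, we have $p(c)=0$ and $p(-c)\le\|c\|$, so $|\psi(c)|\le\|c\|$. Therefore $\psi$ can be applied termwise to an absolutely convergent series in $\mathcal C$, because its tails lie in $\mathcal C$ and tend to zero.

Since $z_k\in T$, the sequence $\{z_k\}$ is the difference of two bounded sequences in $\mathcal C$. Consequently, $\{\psi(z_k)\}$ is bounded, and
$$\psi\Big(\sum_kt_kz_k\Big)=\sum_kt_k\psi(z_k)\qquad\forall (t_k)\in\ell^1.$$
Put $\beta_k=\psi(z-z_k)$ and $w_k=(z-z_k)/\beta_k$. Then $0<\psi(z)-1\le\beta_k\le M$ for some $M$. Hence $w_k\to0$, and
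$$\psi\Big(\sum_kt_kw_k\Big)=\sum_kt_k\qquad\forall(t_k)\in\ell^1.\tag{6}$$

⋄ *The problem in* (c). Let $w$ be the path through $\{w_k\}$, and let $\{\lambda_n\}$ enumerate the rationals in $[0,1]$. Define
$$u_n(\lambda)=\beta_n\big(w(|\lambda-\lambda_n|/n)-w_n\big),$$
$$V(\lambda)=\Big\{z+\sum_ns_nu_n(\lambda)\ \Big|\ s\in\Sigma\Big\},\qquad \Sigma=\Big\{(s_n)\ \Big|\ s_n\ge0,\ \sum_ns_n\le1\Big\}.$$
The maps $u_n$ are continuous, and $\|u_n(\lambda)\|\le2M\sup_{k\ge n}\|w_k\|\to0$. So the series converges uniformly on $\Sigma\times[0,1]$, which is compact in the product topology. It follows that $V$ is Hausdorff continuous with compact convex values. Consider $(P_V)$, and let $0<\varepsilon\le1$.

At a rational parameter $\lambda_n$, the set $V(\lambda_n)$ contains $z+u_n(\lambda_n)=z_n\in T$. By (4),
$$\varepsilon\in\mathrm{Sol}(\varepsilon,\lambda_n).$$

If $\lambda$ is irrational, each $w(|\lambda-\lambda_n|/n)$ is a convex combination of two of the $w_k$. So each $u_n(\lambda)$ is a finite combination of the $w_k$ whose coefficients have sum zero and absolute sum at most $2M$. By absolute convergence, every element of $V(\lambda)$ has the form $z+\sum_kt_kw_k$ with $(t_k)\in\ell^1$ and $\sum_kt_k=0$. By (6), $p\ge\psi(z)$ on $V(\lambda)$. Hence
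$$\mathrm{Sol}(\varepsilon,\lambda)\subset[0,\varepsilon/\psi(z)].$$
Since $\psi(z)>1$ and both kinds of parameters are dense, (c) follows. □

We next relate the conditions on $p$ and $T$ to weak compactness. Cones with weakly compact $\mathbb B_+$ are the *reflexive cones* of Casini et al. (2013). We use two classical facts about a Banach space $Z$.

(F1) A bounded subset of $Z$ that is bounded away from zero and is not relatively weakly compact contains a basic sequence (Albiac and Kalton 2006, Theorem 1.5.6).

(F2) Let $M\subset Z$ be closed and convex, let $\eta>0$, and let $\xi_1\in Z^*$ and $f_0\in M$ satisfy $\xi_1(f_0)\le\inf_M\xi_1+\eta^2$. Then there are $f\in M$ and $\xi\in Z^*$ with $\|f-f_0\|\le\eta$, $\|\xi-\xi_1\|\le\eta$ and $\xi(f)=\min_M\xi$ (Brøndsted and Rockafellar 1965).

**Theorem 6** *Let $\mathbb Y$ be a Banach space.*

(a) *If $\mathbb Y$ is reflexive, then $T$ is closed for every cone. Otherwise, $\mathbb Y$ contains a cone for which $p$ is not lower semicontinuous.*

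(b) *For a given cone, $T$ is closed under every equivalent norm if and only if $\mathbb B_+$ is weakly compact.*

(c) *All regular problems have continuous solution maps under every equivalent norm on $\mathbb Y$ if and only if $\mathbb Y$ is reflexive and $\mathcal C$ is generating.*

*Proof* (a) The first assertion follows from Lemma 1(b). Let $\mathbb Y$ be nonreflexive, and let $f\in\mathbb Y^*$ have norm one. The set $\{x\in2\mathbb B\mid f(x)=1\}$ contains a translate of a ball of $\ker f$, so it is not relatively weakly compact. By (F1), it contains a basic sequence $\{x_k\}_{k\ge1}$. Let $\mathcal C$ consist of all $u=\sum_ku_kx_k$ in its closed span such that
$$0\le nu_{2n+1}\le u_{2n}\quad(n\ge1),\qquad u_1=\sum_{n\ge1}nu_{2n+1}.\tag{7}$$
This set is convex, pointed and stable under positive scaling.

To see that it is closed, let $u^j\in\mathcal C$ tend to $u$. The coordinates converge, so $u$ satisfies the inequalities in (7). The coordinates are nonnegative, and their sums $f(u^j)$ tend to $f(u)=\sum_ku_k$. Hence the coordinate sequences converge in $\ell^1$. The tails
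$$\sum_{n>N}nu^j_{2n+1}\le\sum_{n>N}u^j_{2n}$$
therefore tend to zero uniformly in $j$, and the equality in (7) passes to the limit.

Put $z_n=x_1+x_{2n+1}/n$. Both $x_{2n}$ and $z_n+x_{2n}$ belong to $\mathcal C$, so $p(z_n)\le2$. Every element of $\mathcal C-\mathcal C$ satisfies the equality in (7), but $x_1$ does not. Thus $p(x_1)=\infty$, although $z_n\to x_1$.

(b) Weak compactness of $\mathbb B_+$ is unaffected by equivalent renorming, so Lemma 1(b) gives sufficiency. Suppose that $\mathbb B_+$ is not weakly compact. Let $Z$ be the closed span of $\mathcal C$, and put
$$\mathcal C^*=\{f\in Z^*\mid f\ge0\text{ on }\mathcal C\},\qquad\mathcal C^{**}=\{\xi\in Z^{**}\mid\xi\ge0\text{ on }\mathcal C^*\}.$$
If $h\in Z^*$ and $h\le1$ on $\mathbb B_+$, the Hahn–Banach sandwich theorem gives $h'\in Z^*$ with $\|h'\|\le1$ and $h'-h\in\mathcal C^*$. By the bipolar theorem, the weak* closure of $\mathbb B_+$ is therefore $\{\xi\in\mathcal C^{**}\mid\|\xi\|\le1\}$. This closure contains some $\xi_0\notin Z$.

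Fix $e\in\mathcal C\setminus\{0\}$. Some element of $\mathcal C^*$ is positive at $e$, so there is a largest $t\ge0$ with $\xi_1:=\xi_0-te\in\mathcal C^{**}$. By maximality,
$$\inf\{\xi_1(f)\mid f\in\mathcal C^*,\ \|f\|=1\}=0.$$
Apply (F2) in $Z^*$ to $M=\mathcal C^*$, with $0<\eta<\min\{1,d(\xi_1,Z)\}$ and a suitable $f_0$ of norm one. We obtain
$$f\in\mathcal C^*\setminus\{0\},\qquad\xi\in\mathcal C^{**}\setminus Z,\qquad\xi(f)=0.$$
Normalize $\|\xi\|=1$, put $\delta=d(\xi,Z)>0$, and choose $u\in\mathcal C$ with $f(u)=1$.

We now use an induction in the manner of James (1964). On the annihilator of any finite-dimensional subspace of $Z$, the norm of $\xi$ is at least $\delta$. Also, $\xi$ lies in the weak* closure of $\mathbb B_+$. We can therefore choose alternately $h_n\in Z^*$ and $c_n\in\mathbb B_+$ such that
$$\|h_n\|\le2/\delta,\qquad\xi(h_n)=1,\qquad h_n(u)=0,\qquad h_n(c_k)=0\quad(k<n),$$
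$$f(c_n)<1/n,\qquad|h_j(c_n)-1|<1/n\quad(j\le n).$$
Extend $f$ and the $h_n$ to $\mathbb Y$ with the same norms. Let $Z_0$ be the closed span of $u,c_1,c_2,\dots$. Then $h_j\to0$ pointwise on $Z_0$. Define the equivalent norm
$$\|z\|'=\max\Big\{\frac{\|z\|}{1+\|u\|},\ |f(z)|+d(z,Z_0)+\sum_j2^{-j}|h_j(z)-f(z)|\Big\}.$$
By construction, $\|u+c_n\|'\to1$. On the other hand, let $z\in u+\mathcal C$. Then $f(z)\ge1$. The distance term and the series cannot both vanish, since that would give $f(z)=\lim_jh_j(z)=0$. So $\|z\|'>1$. For the new norm, therefore, $p(-u)=1$ and $-u\notin T$. By Lemma 1(b), $T$ is not closed.

(c) If $\mathcal C$ is generating, a multiple of $\mathbb B_+-\mathbb B_+$ contains $\mathbb B$. In that case, $\mathbb B_+$ is weakly compact exactly when $\mathbb Y$ is reflexive. Now combine (b) with Theorem 4 and Lemma 1(c). □

## 5 Application to set optimization problems

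Let $Q:\Omega\times\Lambda\rightrightarrows\mathbb Y$ have nonempty values, and consider
$$\text{(SOP)}\qquad\min\ Q(x,\lambda)\quad\text{subject to}\quad x\in K(\lambda),$$
with the possibly less order relation of Jahn and Ha (2011). Its ideally approximate solutions (Danh 2025, Definition 7) form the set $\mathrm{Sol}(\varepsilon,\lambda)$ associated with
$$F(x,y,\lambda)=Q(y,\lambda)-Q(x,\lambda).$$
Following Seto et al. (2018), a map $G$ is *$\mathcal C$-quasiconvex* if, for every convex $M\subset\mathbb Y$ and $t\in\,]0,1[$,
$$0\in(1-t)G(x_1)+tG(x_2)+M+\mathcal C\quad\Longrightarrow\quad0\in G(x_t)+M+\mathcal C.$$

**Corollary 1** *Let $\mathcal C$ be non-flat, and assume that*

(i) *$K$ is continuous with compact values;*

(ii) *$Q$ is $D$-lsc and Hausdorff $D$-usc for both $D=\mathcal C$ and $D=-\mathcal C$.*

*Then (3) holds at every point of $\mathbb R_{++}\times\Lambda$. Suppose also that*

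(iii) *the sets $K(\lambda)$ and $Q(x,\lambda)-\mathcal C$ are convex, $Q(\cdot,\lambda)$ is $\mathcal C$-quasiconvex on $K(\lambda)$, and $\mathrm{Sol}$ has nonempty values.*

*Then $\mathrm{Sol}$ is Hausdorff continuous on $\mathbb R_{++}\times\Lambda$. For every cone that is not non-flat, this conclusion fails for some data satisfying* (i)–(iii).

*Proof* Apply (ii) with $D=-\mathcal C$ to $Q(y,\lambda)$ and with $D=\mathcal C$ to $Q(x,\lambda)$. Subtracting shows that $F$ is $(-\mathcal C)$-lsc and Hausdorff $(-\mathcal C)$-usc. So Theorem 3(a) applies.

Under (iii), we adapt the computation in Danh (2025, Corollary 1). Let $r_i>\varphi(x_i,y,\lambda)$. The set $M=r_tT-(Q(y,\lambda)-\mathcal C)$ is convex, and
$$0\in(1-t)Q(x_1,\lambda)+tQ(x_2,\lambda)+M.$$
Quasiconvexity and $T+\mathcal C=T$ give $F(x_t,y,\lambda)\cap r_tT\ne\emptyset$. Thus $g(\cdot,\lambda)$ is convex, and Lemma 2(b) excludes critical tolerances.

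Finally, suppose $\kappa=\infty$, and take the path $v$ from the proof of Theorem 4(a). Put
$$K\equiv[-1,1],\qquad Q(x,\lambda)=\{tv(\lambda)\mid|t-x|+|x|\le1\}.$$
This map is continuous, has compact values and has convex graph in $x$. Since $Q(y,\lambda)\subset Q(0,\lambda)$, the point $0$ is an exact solution, and (i)–(iii) hold. For $x<0$, we have $F(x,1,\lambda)=[2|x|,2]\,v(\lambda)$. Hence $\mathrm{Sol}(\varepsilon,1/n)\subset[-\varepsilon/(2n),1]$, whereas $\mathrm{Sol}(\varepsilon,0)=[-1,1]$. □

For single-valued objectives with ideal solutions, no condition on the cone is needed.

**Corollary 2** *Let $\mathcal C$ be any cone in a normed space. Assume that*

(i) *$K$ is continuous with compact values;*

(ii) *$Q=\{f\}$ with $f$ continuous, and $\mathrm{Sol}(0,\lambda)\ne\emptyset$ for all $\lambda$.*

*Then (3) holds at every point of $\mathbb R_{++}\times\Lambda$. If each $K(\lambda)$ is convex and each $f(\cdot,\lambda)$ is $\mathcal C$-convex, then $\mathrm{Sol}$ is Hausdorff continuous on $\mathbb R_{++}\times\Lambda$.*

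*Proof* We always have $p\ge d(\cdot,\mathcal C)$. For $u\in\mathcal C$,
$$p(-u)=\inf_{c\in\mathcal C}\|u+c\|=d(-u,\mathcal C).$$
Let $\bar x\in\mathrm{Sol}(0,\lambda)$ and $x,y\in K(\lambda)$. Both $f(x,\lambda)$ and $f(y,\lambda)$ lie in $f(\bar x,\lambda)+\mathcal C$, so
$$p\big(f(y,\lambda)-f(x,\lambda)\big)\le p\big(f(\bar x,\lambda)-f(x,\lambda)\big)=d\big(f(\bar x,\lambda)-f(x,\lambda),\mathcal C\big).$$
It follows that
$$g(x,\lambda)=\max_{y\in K(\lambda)}d\big(f(y,\lambda)-f(x,\lambda),\mathcal C\big).$$
This function is continuous by Berge's maximum theorem. Remark 2(a) and Lemma 2 complete the proof. □

## References

Albiac F, Kalton NJ (2006) Topics in Banach space theory. Springer, New York

Aliprantis CD, Tourky R (2007) Cones and duality. American Mathematical Society, Providence

Anh LQ, Duoc PT, Tam TN (2020) On the stability of approximate solutions to set-valued equilibrium problems. Optimization 69:1583–1599

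Anh LQ, Duoc PT, Tam TN, Thang NC (2021) Stability analysis for set-valued equilibrium problems with applications to Browder variational inclusions. Optim Lett 15:613–626

Anh LQ, Danh NH, Duoc PT (2024) Hausdorff continuity of solution maps to equilibrium problems via the oriented distance function. Optim Lett 18:1907–1924

Brøndsted A, Rockafellar RT (1965) On the subdifferentiability of convex functions. Proc Am Math Soc 16:605–611

Casini E, Miglierina E, Polyrakis IA, Xanthos F (2013) Reflexive cones. Positivity 17:911–933

Danh NH (2025) Semicontinuity conditions for set-valued equilibrium problems and applications to set optimization problems. TOP. https://doi.org/10.1007/s11750-025-00701-6

Daniilidis A, Pang CHJ (2011) Continuity and differentiability of set-valued maps revisited in the light of tame geometry. J Lond Math Soc 83:637–658

Deepan U, Kumam P, Chaipunya P (2026) Stability of ideal Nash equilibrium points in generalized multi-criteria games, interval-valued games, and existence in single-leader–multi-follower problems. arXiv:2610.41439

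Durea M, Florea E-A (2024) Cone-compactness of a set and applications to set-equilibrium problems. J Optim Theory Appl 200:1286–1308

Fort MK (1951) Points of continuity of semi-continuous functions. Publ Math Debrecen 2:100–102

Göpfert A, Riahi H, Tammer C, Zălinescu C (2003) Variational methods in partially ordered spaces. Springer, New York

Han Y (2026) Cone sequential compactness, weak minimal point sets, and applications to set optimization problems. arXiv:2612.31957

Jahn J, Ha TXD (2011) New order relations in set optimization. J Optim Theory Appl 148:209–236

James RC (1964) Weak compactness and reflexivity. Israel J Math 2:101–119

Seto K, Kuroiwa D, Popovici N (2018) A systematization of convexity and quasiconvexity concepts for set-valued maps, defined by l-type and u-type preorder relations. Optimization 67:1077–1094

Zang I, Avriel M (1975) On functions whose local minima are global. J Optim Theory Appl 16:183–190

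Zhang F, van Gaans O (2020) Dissipativity and positive off-diagonal property of operators on ordered Banach spaces. arXiv:2006.05636
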